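# Identifying Multi-Level Cause-Effect Systems Without Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-level causes and effects are defined by manipulations, so learning them under hidden confounding appears to require experiments. We determine when it does not. To each multi-level cause-effect system we assign a number $\kappa$, which measures how strongly its subsidiary variables tie its causal classes together. Consider a generic system with a hidden confounder of $K\ge2$ states, whose causal classes are large enough and have non-degenerate responses. We prove that the observational distribution determines all interventional distributions if and only if $K<\kappa$. Neither the macro-variables, nor $K$, nor any proxy or instrument is supplied. Below the threshold we give a root-$N$ consistent estimator. At and above it we find exactly which macro-level relations the observations determine, and exactly how many experiments the remaining ones require.

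## 1 INTRODUCTION

The sciences that most need to construct their causal variables are often those least able to intervene. Nobody can set the wind field over the Pacific, and nobody chooses what a freely moving animal looks at. What is available is a long record of paired micro-level measurements, confounded by conditions that were not recorded.

Chalupka et al. (2016a) define the macro-level cause and effect of such a system, together with coarser *subsidiary* variables that describe it at higher levels. In their procedure, observational data serve to choose the experiments, and subsidiary variables are extracted once the experiments are done. Without experiments the output has no causal guarantee, as in the climate study of Chalupka et al. (2016b).

We show that this order can be reversed. Subsidiary variables leave traces in confounded data, and the traces can be used to remove the confounding. There are three results.

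1. We prove a sharp threshold on the size of the confounder, below which observations determine the macro-variables at every level and all their causal effects (Theorem 4). The criterion covers every system of macro-level equations, and the equations need not be known.
2. We give an estimator that decides from the data whether the system is below the threshold, and if so converges at the parametric rate (Theorem 6).
3. For systems at or above the threshold, we find the exact number of experiments needed (Theorem 7).

Proofs are in the Supplementary Material.

### 1.1 A Motivating Example: A Freely Viewing Animal

We adapt the example of Chalupka et al. (2016a). An image may contain a horizontal bar and a vertical bar. Three binary features of a neural response are recorded: a pulse, a rhythm, and a background oscillation. The joint law of the pulse and the background depends on the image only through the horizontal bar. The joint law of the rhythm and the background depends on it only through the vertical bar.

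Now let the animal choose where to look. An internal state with $K$ values influences the image, down to its details, and it modulates all three neural features. The scientist sees only the joint distribution of images and responses, and has never heard of bars. For almost all parameter values, our results give the following.

| States of the confounder | Four image classes identified? | Experiments needed for the causal effect |
|---|---|---|
| $2\le K\le4$ | yes | none |
| $5\le K\le7$ | yes | four |
| $K\ge8$ | no | one for every image |

## 2 MACRO-LEVEL STRUCTURE AND ITS COUPLING

### 2.1 Generic Multi-Level Systems

We use the generative model of Chalupka et al. (2016a). The cause $I$ and the effect $J$ range over finite sets $\mathcal I$ and $\mathcal J$, each with at least two elements. A hidden $H\in\{1,\dots,K\}$ influences both. A *system* consists of a strictly positive table $\pi(i,h)=P(i,h)$ and stochastic $\mathcal I\times\mathcal J$ matrices $\alpha_1,\dots,\alpha_K$ with rows $\alpha_h(i)=P(J\mid i,h)$.

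Write $q_h(i)=P(h\mid i)$ and $\gamma_h=P(h)$. The observed and the manipulated distributions are

$$x(i):=P(J\mid i)=\sum_h q_h(i)\,\alpha_h(i),\qquad t(i):=P(J\mid \operatorname{man}(i))=\sum_h\gamma_h\,\alpha_h(i).\tag{1}$$

The macro-level notions of that paper are defined by linear equations on the matrix $t$. A *causal class* of $\mathcal I$ is a maximal set of equal rows, and a causal class of $\mathcal J$ is a maximal set of equal columns. These classes form the *fundamental partitions*. A *subsidiary* pair $(\bar C,\bar E)$ consists of coarser partitions such that the probability of each cell of $\bar E$ is constant on each cell of $\bar C$. We allow all equations of this kind, including those that express symmetry or additivity.

**Definition 1 (Structure).** A *structure* is a non-empty set $L$ consisting of all stochastic $\mathcal I\times\mathcal J$ matrices that satisfy some system of linear equations with rational coefficients. Let $W$ be the linear span of $L$. For $A\subseteq\mathcal I$, let $W_A$ be the restriction of $W$ to the rows in $A$, and put $\rho(A)=\dim W_A$.

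Thus $\rho(A)-1$ counts the free parameters in the responses to the manipulations in $A$. For singletons we write $W_i$ and $\rho(i)$.

Fix any $\alpha_1,\dots,\alpha_K$. For almost every $\gamma$, a rational linear equation holds for $t$ only if it holds for every $\alpha_h$. A macro-level regularity that is not an accident of $P(H)$ therefore holds in each state of $H$. This suggests the following parameter space.

**Definition 2 (Generic System).** Let $\Theta(L,K)$ be the set of systems with $K$ confounder states in which every $\alpha_h$ lies in the relative interior of $L$. A point of $\Theta(L,K)$ is *generic with structure $L$* if every polynomial with rational coefficients that vanishes at it vanishes on all of $\Theta(L,K)$. Two generic systems are *compatible* if they have the same $P(I,J)$. Their structures and their numbers of confounder states may differ.

Lebesgue-almost every point of every $\Theta(L,K)$ is generic. Genericity plays the role that faithfulness plays for graphs (Meek, 1995). In a generic system, the rational linear equations satisfied by $t$ are exactly those valid on $L$. Hence $L$ determines the fundamental partitions and all subsidiary variables.

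### 2.2 Coupling and Blocks

**Definition 3 (Coupling, Blocks).** The *coupling* of $L$ is

$$\kappa(L)=\min_{\Pi}\ \frac{\sum_{A\in\Pi}\rho(A)-\rho(\mathcal I)}{|\Pi|-1},$$

where $\Pi$ ranges over the partitions of $\mathcal I$ with at least two cells. Let $\Pi_K$ be the finest partition of $\mathcal I$ that minimizes the *cost* $\sum_{A\in\Pi}(\rho(A)-K)$. Its cells are the *blocks*. The *decoupled structure* $L^*$ consists of all stochastic matrices $w$ with $w|_A\in W_A$ for every block $A$.

The numerator of $\kappa$ counts the independent equations that are lost when $\mathcal I$ is cut along $\Pi$. So $\kappa$ is the number of equations lost per additional piece, along the weakest cut.

Lemma 10 shows that a finest minimizer exists. There is a single block exactly when the one-cell partition is the only minimizer, that is, when $K<\kappa$. Given $L$, this can be tested in polynomial time by computing the minimum cost with $K+1/|\mathcal I|$ in place of $K$ (Raz and Wigderson, 2019, Theorem 1.6).

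## 3 LEARNING FROM OBSERVATIONAL DATA

### 3.1 The Threshold Theorem

Call a micro-state $i$, and its causal class, *rich* if $\rho(i)>K$. Call a generic system *macroscopic* if

- **(A1)** $\rho(i)\ge2$ for all $i$, so that the equations fix no response outright; and
- **(A2)** every rich causal class has more than $K(K-1)$ elements.

Condition (A2) says that macro-states aggregate many micro-states, which is the situation the framework was designed for.

**Theorem 4 (Coupling Threshold).** *Let $M$ be a macroscopic generic system with structure $L$ and $K\ge2$ confounder states.*

1. *Every compatible system has the same fundamental partition of $\mathcal J$, and has each rich causal class of $M$ as a causal class. If $M$ has a rich class, every compatible system has $K$ confounder states.*
2. *Every compatible system has the same space $W_A$ on each block $A$ of $M$, so its structure is contained in $L^*$. Some compatible system has structure exactly $L^*$.*
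3. *All compatible systems have the same $P(J\mid\operatorname{man}(I))$ if and only if*
$$K<\kappa(L).$$
*In that case they all have structure $L$, and hence the same fundamental and subsidiary variables.*

Part 2 says that the observations establish every macro-level equation within a block, and nothing beyond the consequences of these equations.

The idea is as follows. By (1), the observed rows of a rich class span the $K$-dimensional space $V_i=\operatorname{span}_h\alpha_h(i)$. This reveals the class. Each class thus gives a view of the confounder, but in its own unknown coordinates. Matching the coordinates uses up $K$ equations for each additional piece of the system, and only a surplus of equations is visible in the data.

When $K<\kappa$, the proof gives a formula. The space

$$\Lambda=\{w\in W:\ w(i)\in V_i\text{ for all }i\}$$

has dimension $K$. For each $i$ it contains exactly one matrix $\lambda_i$ whose $i$-th row is $x(i)$, and

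$$P(J\mid\operatorname{man}(I))=\sum_iP(i)\,\lambda_i.\tag{2}$$

One might expect a scientist who already knows the macro-variables to tolerate a much larger confounder. The gain is at most one state.

**Theorem 5 (Known Structure).** *In the setting of Theorem 4, suppose all classes are rich. All compatible systems in $\Theta(L,K)$ have the same $P(J\mid\operatorname{man}(I))$ if and only if $K\le\kappa(L)$.*

### 3.2 Learning From a Finite Sample

Let $\Phi$ send a system to its table $P(I,J)$, and let $d(L,K)$ be the maximal rank of the differential of $\Phi$ on $\Theta(L,K)$. Algorithm 1 searches a finite list of pairs $(L,K)$. The list may contain, for example, every structure defined by partitions and subsidiary pairs, with every $K$ up to some bound.

> **Algorithm 1: Learning the Causal Effect From Observations**
>
> **Input:** the empirical table $\hat p$ of $N$ independent samples, and an ordered finite list of pairs $(L,K)$.
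>
> 1. Keep the pairs for which $\Phi(\Theta(L,K))$ comes within $N^{-1/4}$ of $\hat p$.
> 2. Among these, select the first with the smallest $d(L,K)$.
> 3. Abstain unless a pair was selected, $2\le K<\kappa(L)$, and (A2) holds.
> 4. For each causal class, take the top $K$ right singular vectors of its matrix of rows $\hat x(i)$. Call their span $\hat V_i$ for each $i$ in the class.
> 5. Let $\hat\Lambda$ be the span of the $K$ lowest eigenvectors of the quadratic form $\sum_i\operatorname{dist}(w(i),\hat V_i)^2$ on $W$.
> 6. Let $\hat\lambda_i$ minimize $\|\lambda(i)-\hat x(i)\|$ over $\lambda\in\hat\Lambda$.
>
> **Output:** $L$, $K$ and $\hat t=\sum_i\hat P(i)\hat\lambda_i$.

**Theorem 6 (Consistency).** *Let the data come from any generic system whose pair $(L,K)$ is on the list. If $2\le K<\kappa(L)$ and (A2) holds, then almost surely Algorithm 1 returns the true pair for all large $N$. Moreover $\hat t\to t$ almost surely, and $\sqrt N(\hat t-t)$ converges in law to a centered Gaussian. Otherwise, almost surely the algorithm abstains for all large $N$.*

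The threshold condition is therefore checked against the data and need not be assumed.

### 3.3 Experiment Design and the Coarsening Theorem

An *experiment* chooses $i$ and returns $t(i)$. A strategy may choose experiments using $P(I,J)$ and all earlier answers. It *succeeds* if it returns the correct manipulated distribution for every compatible system.

**Theorem 7 (Number of Experiments).** *In the setting of Theorem 4, let $K\ge\kappa(L)$. The least worst-case number of experiments of a successful strategy is $|\Pi_K|$. It is attained by one arbitrary experiment in each block.*

Chalupka et al. (2015, 2016a) prescribe one experiment per *observational* class, that is, per distinct row $x(i)$. In a generic system with $K\ge2$ and (A1), all these rows differ, so that design tests every micro-state. If all classes are rich, Theorem 7 needs at most one experiment per *causal* class.

Their design rests on the Causal Coarsening Theorem. It states that, among systems with given observational partitions, the causal partitions are almost always coarser. If some observational class has two elements, these systems form a null set in the full parameter space. The statement then has content only for the Lebesgue measure on this lower-dimensional family, and for that measure it fails.

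**Proposition 8 (Conditioning on the Observations).** *Fix $K\ge2$ and any strictly positive $P(I,J)$. For almost every $P(H\mid I,J)$, all causal classes of $\mathcal I$ and of $\mathcal J$ are singletons.*

This is why Definition 2 fixes the causal structure first and draws the parameters afterwards. In that order the coarsening property does hold.

## 4 HOW SUBSIDIARY VARIABLES ADD UP

Suppose there are several rich causal classes and no equations beyond the fundamental partitions. Then $\kappa=1$, and the blocks are the classes. The observations reveal the fundamental cause, and each of its values needs one experiment.

Suppose instead that there are two classes, tied only by a feature of $J$ with $r$ values whose law is the same in both. Then $\kappa=r$. The feature is a negative control outcome, and Theorem 5 recovers the familiar requirement $K\le r$ (Miao et al., 2018).

In general the coupling can far exceed what any single subsidiary variable provides.

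**Proposition 9 (Two Families).** *Let $K$ be a positive integer.*

1. *Let the causal classes be indexed by $C\in\{0,1\}^m$, with $m\ge2$. Let $J=(E,B)$, where $E\in\{0,1\}^m$ and $B$ takes $b\ge1$ values. Let $L$ state that, for every set $T$ of coordinates, the law of $(E_T,B)$ depends only on $C_T$. Then $K<\kappa$ if and only if*
$$K<b\,\frac{4^m-3^m}{2^m-1}.$$
*For the remaining $K<b2^m$, the blocks are the classes.*
2. *Let there be $S\ge3$ classes, and let $J$ consist of one bit for each pair of classes. Let $L$ state that each bit has the same law under its own two classes. Then $K<\kappa$ if and only if $K<1+S/2$.*

The case $m=b=2$ has threshold $14/3$ and gives the table in Sec. 1.1. With $m=5$ and $b=1$, no feature of the response is unaffected by the stimulus. A response with 32 values nevertheless overcomes a confounder with 25.

In the second family, any two classes share just one binary feature. Enough of these weak levels overcome a confounder of any given size.

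## 5 DISCUSSION AND CONCLUSION

Our assumptions have real content. Since $\kappa\le\rho(i)\le|\mathcal J|$, the effect must have more states than the confounder. Genericity requires the confounder to influence the details of $I$, and not just its causal class. Genericity also excludes nonlinear regularities of the mechanisms. In particular it excludes a hidden $K$-state mediator, which could produce the same table as the confounder. The macro-level equations must hold exactly. Algorithm 1 is an exhaustive search, and its convergence is pointwise in the parameters.

Some condition like (A2) is necessary. If the only equations are equalities of rows and all classes have at most $K$ elements, the data are compatible with an unconfounded system that has no structure. For $K\ge3$ we do not know whether $K(K-1)$ can be lowered to $K$.

The closest causal work is on proxies of a confounder. Kuroki and Pearl (2014) and Miao et al. (2018) identify effects when suitable proxies are named in advance, and formula (2) extends their matrix adjustment. Kummerfeld et al. (2024) and Xie et al. (2024) find proxies among given variables in linear models. Gordon et al. (2023) and Saha et al. (2026) remove a finite confounder by learning a mixture over given variables. Mazaheri et al. (2026) use rank tests to recover a graph under a confounder of known size, and our first step, reading classes from ranks, is in the same spirit. In our setting no decomposition into variables is given. To our knowledge, neither an exact threshold nor an exact experiment count was known for it.

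The combinatorial ingredients have their own history. The expression for $\kappa$ is the partition bound of Csiszár and Narayan (2004), with dimension in place of entropy. The dimension count in Lemma 10 is the geometric Dilworth truncation of Lovász (1977), developed further by Raz and Wigderson (2019); we include a short proof. That generic data with a surplus of constraints can certify unknown structure is also the theme of Pimentel-Alarcón (2014) and Gortler et al. (2019). Using derivations to linearize algebraic dependence is classical (Ingleton, 1971). The new step is the comparison of two systems whose structures and confounders are both unknown (Lemmas 12 and 13).

Subsidiary variables were introduced as a way to discard causal detail after the experiments. They turn out to decide how many experiments are needed in the first place.

## 6 SUPPLEMENTARY MATERIAL: WHAT THE OBSERVATIONS DETERMINE

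This section proves the positive statements of Theorems 4 and 7. We (i) describe the blocks by linear algebra, (ii) show that a compatible system has the same classes and the same $K$, and (iii) show that on each block it differs from $M$ by a single change of basis. Primes denote the objects of a compatible system $M'$.

### 6.1 Preliminaries

A subspace is *rational* if it has a basis of rational vectors. Let $W_0$ be the set of matrices in $W$ with zero row sums. Since $L$ is a rational polytope, $W$ and $W_0$ are rational. Also $W_0$ is the direction space of the affine hull of $L$, and $W=W_0+\mathbb R\alpha_1$.

Write $q(i)=(q_1(i),\dots,q_K(i))$. As coordinates on $\Theta(L,K)$ take the free entries of $P(I)$ and of each $q(i)$, together with rational affine coordinates of each $\alpha_h$. A system is generic exactly when these numbers are algebraically independent over $\mathbb Q$.

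A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. We apply it to matrices entrywise. It vanishes on $\mathbb Q$, so it maps every rational subspace into itself. Its values on algebraically independent numbers can be prescribed freely (Lang, 2002, Ch. VIII, §5).

Every generic system has the following properties.

- **(G1)** $W_i$ is the smallest rational subspace containing $x(i)$, and $W_A$ is the smallest containing all the $\alpha_h|_A$. Indeed, a rational linear form that vanishes there does so throughout $\Theta(L,K)$, where we may take all $\alpha_h$ equal.
- **(G2)** $V_i=\operatorname{span}_h\alpha_h(i)$ has dimension $\min(K,\rho(i))$, and any $K$ of the vectors $q(i)$ are linearly independent. Indeed, the relevant minors do not vanish identically.
- **(G3)** Every derivation has $D\alpha_h\in W_0$. Conversely, the $D\alpha_h\in W_0$ and the zero-sum vectors $Dq(i)$ can all be prescribed independently.

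For a function $f$ on rows, let $f\cdot w$ be the matrix with rows $f(i)w(i)$. Put $V_A=\bigoplus_{i\in A}V_i$ and

$$U_A=(W_A+V_A)/V_A\ \subseteq\ \bigoplus_{i\in A}\mathbb R^{\mathcal J}/V_i.$$

We omit the subscript when $A=\mathcal I$. The space $U_A$ is the projection of $U$ to the rows in $A$. It is also the image of $W_0$, because $\alpha_1\in V$.

The functions $f$ with $f\cdot U\subseteq U$ form a unital subalgebra of $\mathbb R^{\mathcal I}$. They are therefore the functions constant on the cells of some partition $\Pi_U$. This is the finest partition for which $U=\bigoplus_AU_A$. For each of its cells $A$,

$$f\cdot U_A\subseteq U_A\quad\Longrightarrow\quad f\text{ is constant on }A.\tag{3}$$

### 6.2 Blocks

**Lemma 10 (Blocks).** *The partition $\Pi_U$ minimizes the cost and refines every minimizer, so $\Pi_U=\Pi_K$. Each micro-state that is not rich is a block by itself. Every other block $A$ is a union of rich classes and satisfies*

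$$W_A\cap V_A=\operatorname{span}_h\alpha_h|_A=:\Lambda_A,\qquad \dim U_A=\rho(A)-K.$$

*Proof.* If $i$ is not rich, then $V_i=W_i$ and $U_i=0$, so $\{i\}$ is a cell of $\Pi_U$. If $i$ and $i'$ lie in one rich class, then $U_i\ne0$ and $u(i)=u(i')$ for all $u\in U$. So $f\cdot U\subseteq U$ forces $f(i)=f(i')$, and the two lie in one cell.

Let $A$ be a cell of rich states, and let $w\in W_A\cap V_A$. Write $w=\sum_hf_h\cdot\alpha_h|_A$. For any derivation, $Dw\in W_A$ and

$$Dw\equiv\sum_hf_h\cdot D\alpha_h|_A\pmod{V_A}.$$

By (G3), let one $D\alpha_h$ be arbitrary and the others zero. This gives $f_h\cdot U_A\subseteq U_A$, so $f_h$ is constant by (3). Hence $W_A\cap V_A=\Lambda_A$. This space has dimension $K$ by (G2), so $\dim U_A=\rho(A)-K$.

For any non-empty set $B$ of rich states, $W_B\cap V_B$ contains the $K$ independent matrices $\alpha_h|_B$. So every partition $\Pi$ of the rich states satisfies

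$$\dim U\le\sum_{B\in\Pi}\dim U_B\le\sum_{B\in\Pi}(\rho(B)-K).$$

The rich cells of $\Pi_U$ attain equality throughout. Conversely, equality forces $U=\bigoplus_{B\in\Pi}U_B$, so those cells refine $\Pi$.

Finally, splitting a state $i$ that is not rich off a larger cell $B$ changes the cost by $\rho(B\setminus\{i\})-\rho(B)+\rho(i)-K\le0$. So $\Pi_U$ is a minimizer among all partitions of $\mathcal I$, and it refines every minimizer. ∎

### 6.3 Classes and the Size of the Confounder

**Lemma 11 (Separation).** *In any generic system:*

*(a) If $x(i)$ lies in the span $Y$ of some other rows of $x$, then $V_i\subseteq Y$.*

*(b) If $i$ is rich and $V_{i'}\subseteq V_i$, then $i$ and $i'$ lie in the same causal class.*

*Proof.* (a) Write $x(i)=\sum_la_lx(l)$, summing over the rows that span $Y$. Choose $D$ to vanish on all $\alpha_k$ and on all $q(l)$ with $l\ne i$. Let $Dq(i)=e_h-q(i)$, where $e_h$ is a unit vector. Then

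$$\alpha_h(i)-x(i)=Dx(i)=\sum_l(Da_l)\,x(l)\in Y.$$

(b) Write $\alpha_h(i')=\sum_kg_{hk}\alpha_k(i)$. As $i$ is rich, some $w\in W_0$ has $w(i)\notin V_i$. For $k\ne h$, choose $D\alpha_k=w$ and all other $D\alpha_l=0$. Then $0\equiv g_{hk}w(i)$ modulo $V_i$, so $g_{hk}=0$. Row sums give $g_{hh}=1$. Thus $\alpha_h(i')=\alpha_h(i)$ for all $h$. ∎

**Lemma 12 (Classes).** *Let $K\ge2$, and let $c$ be a rich class of $M$ with $n>K(K-1)$ elements. Every compatible $M'$ has $K'=K$, has $c$ as a causal class, and has $V'_i=V_i$ for $i\in c$.*

*Proof.* Let $Y$ be the common value of $V_i$ on $c$. By (G2), any $K$ rows of $x$ in $c$ span $Y$. Since $n>K$, Lemma 11(a), applied to $M'$, gives $V'_i\subseteq Y$ for $i\in c$. By (G1), $\rho'(i)=\rho(i)>K$. So (G2) gives $K'\le K$.

To prove $K'\ge K$, let $F$ be the field generated by the entries of the $\alpha_h$. Choose $y\in F^{\mathcal J}$ orthogonal to $Y$ but not to $W_i$, where $i\in c$. Consider

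$$T=\big\{(\langle Dx(i),y\rangle)_{i\in c}:\ D\text{ a derivation}\big\}\subseteq\mathbb R^n.$$

We compute $T$ in both systems. In $M$,

$$\langle Dx(i),y\rangle=\sum_hq_h(i)\,\langle D\alpha_h(i),y\rangle.$$

The $K$ inner products on the right do not depend on $i\in c$, and by (G3) they are arbitrary. So $T$ is the column space of the $n\times K$ matrix $Q=(q_h(i))$.

The same formula holds in $M'$, because $y$ is orthogonal to $V'_i$. By (G3) for $M'$,

$$T=\sum_{h\le K'}q'_h\cdot G,\qquad G=\{(\langle w(i),y\rangle)_{i\in c}:w\in W'_0\}.$$

The space $G$ has a basis over $F$. Hence $T$ has a basis over the field $F_1=F(q'(i):i\in c)$, whose transcendence degree over $F$ is at most $n(K'-1)$.

Let $Q_0$ consist of the first $K$ rows of $Q$. Then $QQ_0^{-1}$ is the unique basis matrix of $T$ that begins with the identity, so its entries lie in $F_1$. Together with $Q_0$, they generate the other $n-K$ rows of $Q$. These rows have $(n-K)(K-1)$ free entries, which are algebraically independent over $F(Q_0)$. Therefore

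$$(n-K)(K-1)\le n(K'-1).$$

If $K'\le K-1$, this gives $n\le K(K-1)$, a contradiction. So $K'=K$, and $V'_i=Y$ for all $i\in c$.

By Lemma 11(b) for $M'$, the set $c$ lies in one causal class of $M'$. Suppose that class contains some $i'\notin c$. Then $x(i')\in V'_{i'}=Y$. The two parts of Lemma 11, applied to $M$, give $i'\in c$, a contradiction. ∎

### 6.4 Alignment

**Lemma 13 (Alignment).** *Let $M$ satisfy (A2) with $K\ge2$, and let $A$ be a block of rich states. Every compatible $M'$ has $\operatorname{span}_h\alpha'_h|_A=\Lambda_A$.*

*Proof.* By Lemma 12, for $i\in A$ both $(\alpha_h(i))_h$ and $(\alpha'_h(i))_h$ are bases of $V_i$. So $U_A$ and $U'_A$ lie in the same quotient space, and there are functions $g_{hk}$ on $A$ with

$$\alpha'_h|_A=\sum_kg_{hk}\cdot\alpha_k|_A,\qquad\sum_kg_{hk}=1.$$

The second identity comes from the row sums.

Choose $D\alpha_k=w\in W_0$ and all other $D\alpha_l=0$. Modulo $V_A$, we get $g_{hk}\cdot w|_A\equiv D\alpha'_h|_A\in W'_A$. Hence

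$$g_{hk}\cdot U_A\subseteq U'_A.$$

Summing over $k$ gives $U_A\subseteq U'_A$. The same computation with the two systems exchanged gives $U'_A\subseteq U_A$. So $g_{hk}\cdot U_A\subseteq U_A$, and each $g_{hk}$ is constant by (3). The $K$ independent matrices $\alpha'_h|_A$ therefore lie in $\Lambda_A$ and span it. ∎

**Proof of the positive statements of Theorems 4 and 7.** Two states $j,j'$ share a causal class exactly when every $W_i$ lies in the hyperplane $\{v:v_j=v_{j'}\}$. By (G1), $W'_i=W_i$. Together with Lemma 12, this proves part 1 of Theorem 4.

Lemma 13 and (G1) give $W'_A=W_A$ on blocks of rich states. The other blocks are singletons, for which we have just shown the same. This proves the first sentence of part 2.

Let $A$ be a block of rich states and let $i\in A$. The map $w\mapsto w(i)$ is an isomorphism from $\Lambda_A$ onto $V_i$. By Lemma 13, $t'|_A\in\Lambda_A$ for every compatible system, so $t'(i)$ determines $t'|_A$. Hence one experiment per block succeeds.

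If $K<\kappa$, then $\mathcal I$ is a single block of rich states. So $W'=W$, and hence $L'=L$. The matrix $\sum_hq'_h(i)\alpha'_h$ lies in $\Lambda$ and has $i$-th row $x(i)$, so it equals $\lambda_i$. Averaging over $i$ gives $t'=\sum_iP(i)\lambda_i$ for every compatible system. This is (2). ∎

## 7 SUPPLEMENTARY MATERIAL: WHAT THE OBSERVATIONS LEAVE OPEN

We now construct compatible systems. The first lemma ensures that they can be taken generic. Write $\operatorname{trdeg}p$ for the transcendence degree over $\mathbb Q$ of the entries of $p$.

**Lemma 14 (Fibers).** *Let $d=d(L,K)$. Every $p$ in the closure of $\Phi(\Theta(L,K))$ has $\operatorname{trdeg}p\le d$, with equality for the image of a generic point. If the differential of $\Phi$ has rank $d$ at $\theta$ and $\operatorname{trdeg}\Phi(\theta)=d$, then $\theta$ is a limit of generic points with the same image.*

*Proof.* By the Jacobian criterion, the rational polynomial relations among the components of $\Phi$ form a prime ideal of dimension $d$. Every $p$ in the closure is a zero of this ideal. So $\operatorname{trdeg}p\le d$, with equality exactly when $p$ satisfies no further relation. The image of a generic point satisfies none.

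For the last claim, choose $d$ components $y$ of $\Phi$ with independent differentials at $\theta$. As functions they are algebraically independent. Since $\Phi(\theta)$ satisfies no further relation, so are their values at $\theta$.

Complete $y$ to a local chart $(y,z)$ using some of the coordinates $z$ of $\Theta(L,K)$. The rank never exceeds $d$, so in this chart $\Phi$ does not depend on $z$. Move $z$ by an arbitrarily small amount to a tuple algebraically independent over $\mathbb Q(y)$. The new point has the same image and transcendence degree $\dim\Theta(L,K)$, so it is generic. ∎

**Lemma 15 (Decoupling).** *Every generic $M\in\Theta(L,K)$ is compatible with a generic $M^*\in\Theta(L^*,K)$.*

*Proof.* The polytope $L^*$ is a product over the blocks. The factor for $A$ contains $L|_A$ and has the same affine hull. So $M\in\Theta(L^*,K)$, and $W^*_0=\bigoplus_A(W_0)_A$.

The table $P(I,J)$ is equivalent to the pair $(P(I),x)$, and $P(I)$ is a free parameter. To compare ranks it suffices to consider the map $(q,\alpha)\mapsto x$.

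On $\Theta(L^*,K)$ this map is a product of one map per block. The restriction of $\Theta(L,K)$ to a block is open in the domain of that block's map. Since $M$ is generic, each factor has its maximal rank at $M$. So the rank of $\Phi$ on $\Theta(L^*,K)$ at $M$ is $d(L^*,K)$.

Let $V_0$ be the set of matrices in $V$ with zero row sums. By (1), the images of the differential at $M$ in the two parameter spaces are

$$V_0+\sum_hq_h\cdot W_0\qquad\text{and}\qquad V_0+\sum_hq_h\cdot W^*_0.$$

By Lemma 10, $U=\bigoplus_AU_A$. So $W^*_0\subseteq W_0+V$, and comparing row sums gives $W^*_0\subseteq W_0+V_0$. Since $q_h\cdot V_0\subseteq V_0$, the two images coincide. Thus $d(L^*,K)=d(L,K)=\operatorname{trdeg}\Phi(M)$. Now apply Lemma 14 in $\Theta(L^*,K)$. ∎

**Lemma 16 (Deformation).** *Assume (A1) and $K\ge2$, and let $B\ne\mathcal I$ be a block. Some system compatible with $M^*$ has the same $t(i)$ as $M^*$ for all $i\notin B$, and a different $t(i)$ for all $i\in B$.*

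*Proof.* All quantities here refer to $M^*$. Let $X_i$ be the $K\times|\mathcal J|$ matrix with rows $\alpha_h(i)$. Treat $\pi(i,\cdot)$, $\gamma$ and $\pi_B=\sum_{i\in B}\pi(i,\cdot)$ as row vectors. For a small rational $\varepsilon\ne0$, put

$$u=(\pi_B(2),-\pi_B(1),0,\dots,0)^\top,\qquad g=\mathrm{Id}+\varepsilon\,u\,(e_1-e_2)^\top.$$

Then $g$ has unit row sums, and $\pi_Bg=\pi_B$. For $i\in B$, replace $X_i$ by $gX_i$ and $\pi(i,\cdot)$ by $\pi(i,\cdot)g^{-1}$.

The result lies in $\Theta(L^*,K)$, because $L^*$ is a product over blocks and $\varepsilon$ is small. The rows $P(i,\cdot)=\pi(i,\cdot)X_i$ are unchanged, and so are $\pi_B$ and $\gamma$. In particular $g$ is a rational function of the new parameters as well as of the old. The two parameter sets therefore generate the same field, and the new system is generic.

The row $t(i)=\gamma X_i$ is unchanged outside $B$. Inside $B$ it changes by

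$$\varepsilon\,\big(\gamma_1\pi_B(2)-\gamma_2\pi_B(1)\big)\,\big(\alpha_1(i)-\alpha_2(i)\big).$$

Both factors in parentheses are non-zero by genericity: the first because $B\ne\mathcal I$, and the second by (A1). ∎

**Proof of the remaining statements of Theorems 4 and 7.** Lemma 15 completes part 2 of Theorem 4. If $K\ge\kappa$, there are at least two blocks. Lemma 16 then gives two compatible systems with different $t$, which completes part 3.

Run any strategy on $M^*$. If it makes fewer than $|\Pi_K|$ experiments, it misses some block $B$. It receives the same answers from the system of Lemma 16 for that block, and so it errs on one of the two systems. ∎

**Proof of Theorem 5.** By Lemma 10, $\dim U$ is the minimum cost. Hence $\dim(W\cap V)=\rho(\mathcal I)-\dim U$ equals $K$ exactly when the one-cell partition is a minimizer, that is, when $K\le\kappa$. In that case the mechanisms of every compatible system in $\Theta(L,K)$ span $W\cap V$, and (2) follows as before.

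If $K>\kappa$, choose $w\in W\cap V$ outside $\operatorname{span}_h\alpha_h$. After subtracting a multiple of $\alpha_1$, we may assume $w\in W_0$. Replace $\alpha_1$ by $\alpha_1+\varepsilon w$. For small $\varepsilon$ the spaces $V_i$ are unchanged, so a small change of $q$ restores $x$.

The new manipulated matrix lies in the span of $\alpha_1+\varepsilon w,\alpha_2,\dots,\alpha_K$. This span does not contain $t$, since $\gamma_1>0$. The differential of $\Phi$ still has maximal rank at the new point. By Lemma 14, a nearby generic point has the same $P(I,J)$, and by continuity its manipulated matrix also differs from $t$. ∎

## 8 SUPPLEMENTARY MATERIAL: ALGORITHM 1 AND THE PROPOSITIONS

**Proof of Theorem 6.** Let $p$ be the true table and $d=\operatorname{trdeg}p$. By Hoeffding's inequality and the Borel–Cantelli lemma, $\|\hat p-p\|=o(N^{-1/4})$ almost surely. So Step 1 eventually keeps exactly the pairs whose image has $p$ in its closure. By Lemma 14 they all have dimension at least $d$, and the true pair has dimension $d$. Step 2 thus eventually selects a fixed pair $(L',K')$ with $d(L',K')=d$.

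Let $Z$ be the image of the points of maximal rank in $\Theta(L',K')$. These points are dense, so $p\in\overline Z$. The set $Z$ is semialgebraic over $\mathbb Q$ and has dimension $d$. Its frontier $\overline Z\setminus Z$ is semialgebraic over $\mathbb Q$ and has smaller dimension (Bochnak et al., 1998, §2.8), so it contains no point of transcendence degree $d$. Hence $p\in Z$. By Lemma 14, $(L',K')$ is the pair of a compatible system.

Suppose that either $(L,K)$ or $(L',K')$ passes the test of Step 3. That system also satisfies (A1), since $\rho(i)\ge\kappa$. Theorem 4, applied to it, gives $(L',K')=(L,K)$. So the algorithm eventually answers exactly when the true pair passes, and it then uses the true pair.

At $p$, each matrix in Step 4 has rank exactly $K$. The form in Step 5 has the $K$-dimensional kernel $\Lambda$, and the maps $\lambda\mapsto\lambda(i)$ in Step 6 are injective. So $\hat t$ is a smooth function of $\hat p$ near $p$, and its value at $p$ is $t$ by (2). Continuity and the delta method finish the proof. ∎

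**Proof of Proposition 8.** Equality of two rows or two columns of $t$ is a rational equation in $P(H\mid I,J)$. It suffices to violate each such equation once. We may take $K=2$, since splitting a state of $H$ in fixed proportions does not change $t$.

Fix $i$ and write $x_j=P(j\mid i)$. Set $P(H=1\mid i',j)=\frac12$ for $i'\ne i$. Set $P(H=1\mid i,j)=\frac14+\delta_j$, where $\delta$ is small and $\sum_jx_j\delta_j=0$. Then $\gamma_1=\frac12-\frac14P(i)$, the rows $t(i')=x(i')$ do not depend on $\delta$, and

$$t(i)_j=x_j\Big[\gamma_1(1+4\delta_j)+(1-\gamma_1)\big(1-\tfrac43\delta_j\big)\Big]=x_j\Big[1+\tfrac43\big(1-P(i)\big)\delta_j\Big].$$

So $t(i)$ ranges over a neighborhood of $x(i)$ in the simplex while the other rows stay fixed. We can therefore make it differ from any other row, and make any two of its entries differ. ∎

**Proof of Proposition 9.** Call the fraction in Definition 3 the *ratio* of $\Pi$. A partition costs more than the one-cell partition exactly when its ratio exceeds $K$.

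(1) Describe the row of class $c$ by the coefficients $\sum_e(-1)^{\sum_{k\in T}e_k}\,w(c)(e,\beta)$, indexed by $T$ and by the values $\beta$ of $B$. The equations say that each coefficient depends only on $c_T$. The uniform matrix satisfies them, so non-negativity costs no dimension. For a set $A$ of classes with projections $A_T$, this gives

$$\rho(A)=b\sum_T|A_T|.$$

One class has $\rho=b2^m$, and $\rho(\mathcal I)=b3^m$. The partition into classes thus has ratio $\tau=b(4^m-3^m)/(2^m-1)$. So $\kappa\le\tau<b2^m$.

Let $K<b2^m$. All classes are rich, so $\Pi_K$ is a partition of $\{0,1\}^m$. As the finest minimizer, it is invariant under translations and coordinate permutations, which preserve $\rho$. It therefore consists of the cosets of a permutation-invariant subgroup. Such a subgroup is trivial, is generated by the all-ones vector, consists of the even-weight vectors, or is the whole group. The second and third cases have ratios

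$$b\,\frac{4^m-3^m-2^{m-1}}{2^{m-1}-1}\qquad\text{and}\qquad b\,(3^m-2^m).$$

Both are at least $b2^m>K$, because $4^m+2^m\ge2\cdot3^m$ and $3^m\ge2^{m+1}$. So $\Pi_K$ has one cell if $K<\tau$, and is the partition into classes otherwise.

(2) On a single row, the total mass and the marginals of the bits are linearly independent functionals. So the equations are independent, and any solution on a set $A$ of classes extends to all classes. Hence

$$\rho(A)=1+|A|(|\mathcal J|-1)-\binom{|A|}{2}.$$

A partition of the classes into $r$ cells that separates $e$ pairs has ratio $1+e/(r-1)$. Each cell is involved in at least $S-1$ separated pairs, so $e\ge r(S-1)/2\ge S(r-1)/2$. Equality holds for the partition into single classes. Thus $\kappa\le1+S/2$.

If $K<1+S/2$, all classes are rich, so the blocks are unions of classes. Every partition of the classes into two or more cells has ratio above $K$. So there is a single block. ∎
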